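# The Fairest Score is Not a Lottery: Optimal Randomized Scoring for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting documents by independent random scores can miss the best utility-fairness trade-off, even for two groups of equally relevant documents. In this work, we ask which score comes closest. The natural candidate is a group-blind lottery, and we show that it is usually the wrong one. For long lists, we determine the least unfairness of any randomized score, with its sharp constant, through a variational formula. We solve this formula for the discounted cumulative gain (DCG) weights, for all group proportions. The optimal score treats the groups differently even when they are equally likely, and it strictly beats every Plackett-Luce model. For reciprocal-rank weights the advantage is polynomial: with $m$ documents and balanced groups, the least unfairness is asymptotic to $8e^{\gamma/4}\pi^{-1/2}m^{-5/4}$, where $\gamma$ is Euler's constant, while Plackett-Luce achieves only $\Theta(1/m)$.

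## 1 Introduction

A ranking system usually scores each document separately and then sorts. When fairness matters, the scores are randomized, most often with the Gumbel noise of the Plackett-Luce (PL) model. Singh, Kash and Ohannessian [1] proved that no choice of noise makes scoring optimal for per-query fairness. Their counterexample has two groups of equally relevant documents, so that the score has nothing to do except be fair.

This leaves open what the best score is. The answer may look obvious: the documents are interchangeable, so shuffle them. In this paper, **we show that the fairest score generally has to distinguish between identical groups**. The reason is that a query's disparity has both a mean and a fluctuation. The lottery is only one of many scores that cancel the mean. **Reserving the most valuable positions for one group, and compensating the other further down, can reduce the fluctuation.**

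After fixing the setting in Section 2, in Section 3 **we give the sharp asymptotic gap between scoring and post-processing**. In Section 4, we show that PL cannot improve on the lottery to leading order, although other scores can. In Section 5, **we find asymptotically optimal scores for DCG and for reciprocal rank**. Section 6 evaluates the formulas. All proofs are in Appendix A.

### 1.1 Related Work

The closest work is [1]. It shows that the gap of randomized scoring is positive, but quantifies the gap only for deterministic scores. Diaz et al. [2] use PL to equalize *expected* exposure, a goal that the lottery meets exactly in our setting. Vardasbi et al. [3] observe that the variance of PL is harmful in short sessions, and Gorantla et al. [4] modify PL to enforce fairness ex post. Both remedies go outside independent scoring.

The disparity of a score is a two-sample linear rank statistic, and we linearize it by the method of Chernoff and Savage [5] and Hájek [6]. Linear weights give the Mann-Whitney statistic, whose least variance is known from Birnbaum and Klose [7], building on van Dantzig. We are not aware of solutions for DCG or reciprocal-rank weights. The DCG problem is nonconvex, and our optimality certificate follows the idea of Lagrangian relaxation for quadratic programs [8].

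## 2 Problem Setting

**Problem Instance.** We use the instance of [1], with arbitrary group proportions. A query has $m$ i.i.d. documents of relevance $1$. Each belongs to group $a$ with probability $p$ and to group $b$ with probability $q=1-p$, where $0<q\le 1/2$ is fixed. The position weights are $w_1\ge\dots\ge w_m$. We write $\bar w$ for their mean and $c_i=w_i-\bar w$.

**Unfairness.** If the query has $n_a$ and $n_b$ documents from the two groups, a ranking has unfairness
$$\mathcal V=\Big|\frac1{n_a}\sum_{i\text{ held by }a}w_i-\frac1{n_b}\sum_{i\text{ held by }b}w_i\Big|,$$
with $\mathcal V=0$ if a group is absent. All rankings have the same utility $\mathcal U$, so optimizing the trade-off $\alpha\,\mathcal U-(1-\alpha)\mathcal V$, for $\alpha<1$, means minimizing $\mathcal V$.

**Randomized Scoring.** Each document draws an independent score from a distribution determined by its group. The two distributions are arbitrary and may depend on $m$, $w$ and $q$. Documents are sorted by decreasing score, with ties broken uniformly at random.

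Let $V_m^*$ be the infimum of $\mathbf E\mathcal V$ over all scores, and $V_m^{\rm PL}$ the infimum over PL models. Let $V_m^{\rm post}$ be the expected unfairness of the best ranking of each query. The optimality gap of [1] is $(1-\alpha)(V^*_m-V^{\rm post}_m)$.

**Mixes.** Let $Z$ indicate that a document is in group $b$. Let $U$ be the upper quantile of its score in the pooled score distribution, with atoms split by the tie-breaker. Then $U$ is uniform on $(0,1)$, and documents are ranked by increasing $U$. A score is thus described by its *mix*
$$\eta(u)=\mathsf{Prob}(Z=1\mid U=u),\qquad \int_0^1\eta=q .$$
Every such $\eta:(0,1)\to[0,1]$ occurs: draw $U$ with density $\eta/q$ in group $b$ and $(1-\eta)/p$ in group $a$, and use the score $-U$. The *lottery* is $\eta\equiv q$.

## 3 The Fairest Score

The expectation that we put to the test is the following.

> Among equally relevant documents, no score is fairer than a blind lottery.

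To study long lists, we need the limiting shape of the weights.

**Definition 1 (Profile).** Let $J$ be $C^2$ and integrable on $(0,1]$, with $J'<0$ and $\int J=0$. The weights have *profile* $J$ at scale $s_m>0$ if

1. the function $u\mapsto c_{\lceil mu\rceil}/s_m$ converges to $J$ in $L^1$, and
2. for each $\delta>0$, $\ \max_{\delta m\le i<m}|m(c_{i+1}-c_i)/s_m-J'(i/m)|\to0$.

The main examples are below.

| Weights $w_i$ | $s_m$ | $J(u)$ |
|---|---|---|
| Linear, $-(i-1)/m$ | $1$ | $1/2-u$ |
| DCG, $1/\log_2(i+1)$ or $1/(1+\log_2 i)$ | $\ln2/\ln^2m$ | $-1-\ln u$ |
| $i^{-\beta}$, $0<\beta<1$ | $m^{-\beta}$ | $u^{-\beta}-1/(1-\beta)$ |

These follow by differentiation and dominated convergence. For DCG, use $(w_i-w_m)/s_m\le2\ln(m/i)$ for $i\ge\sqrt m$; the earlier positions are negligible. Except when $\beta\ge1/2$, the convergence also holds in $L^2$.

A document of group $b$ at quantile $u$ collects weight $J(u)$. Any document at $u$ also pushes all later documents down by one position. Its total effect on group $b$ is
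$$\psi_\eta(u,z)=zJ(u)-y_\eta(u),\qquad y_\eta(u)=\int_u^1\eta\,|J'| .$$
Call a mix *admissible* if $\int J\eta=0$, and define
$$\sigma^2(\eta)=\operatorname{Var}\psi_\eta(U,Z)\in[0,\infty],\qquad \sigma_*=\inf_{\eta\text{ admissible}}\sigma(\eta).\tag{1}$$

**Theorem 1 (Sharp Gap of Scoring).** If the weights have a profile, then the infimum in (1) is attained, $0<\sigma_*<\infty$, and
$$V_m^*\sim\sqrt{\frac2\pi}\,\frac{\sigma_*}{pq}\,\frac{s_m}{\sqrt m},\qquad V^{\rm post}_m=O\Big(\frac{s_m}m\Big).$$
In particular, the optimality gap of scoring is asymptotic to $(1-\alpha)V_m^*$.

The theorem does not require $J\in L^2$. If the top of the list always goes to one group, its large weights cause no fluctuation.

## 4 Suboptimality of Plackett-Luce

Call a score *monotone* if its mix is monotone, and let $V_m^{\rm mon}$ be the infimum of $\mathbf E\mathcal V$ over such scores. Adding i.i.d. log-concave noise to a deterministic score gives a monotone likelihood ratio between the groups, and hence a monotone mix. This covers Gumbel, Gaussian and logistic noise, so $V_m^{\rm mon}\le V_m^{\rm PL}$. The lottery is itself a PL model, and its variance in (1) is $\sigma_0^2=pq\int J^2$.

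**Theorem 2 (The Lottery is Not Fairest).** Suppose the weights have profile $J$.

(a) $\liminf \sqrt m\,V^{\rm mon}_m/s_m\ge\sqrt{2/\pi}\,\sigma_0/(pq)$. The lottery attains this limit if the convergence in Definition 1 holds in $L^2$.

(b) $\sigma_*<\sigma_0$ if $q<1/2$, or if $JJ''>2J'^2$ somewhere. The latter holds for every unbounded profile.

(c) $\sigma_*/\sigma_0=O(\sqrt q)$ as $q\to0$.

Some condition is needed in (b). For linear weights, $\sigma_*^2=q^2(3-4q)/12$, the limiting form of the bound in [7]. This equals $\sigma_0^2$ at $q=1/2$.

## 5 Alternatives to Plackett-Luce

### 5.1 DCG Weights

Here we use $t=-1-\ln u$ as the score. Its pooled density is $\rho(t)=e^{-1-t}$ on $[-1,\infty)$, and we write mixes as functions of $t$. Consider the curve of pairs $(t_2,t_3)$ formed by two branches that meet at $(1,1)$:

- **Branch I:** $t_2=t_3\in(0,1]$.
- **Branch II:** $t_3=\dfrac{L^2}{2(1-(1+L)e^{-L})}$ and $t_2=t_3-L$, for $0<L\le1$.

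Put $B=(2-t_2)(2t_3e^{t_2-t_3}-t_2)$ and
$$\eta_0(t)=\begin{cases}\dfrac12+\dfrac{B}{2(2-t)^2},&t_1\le t\le t_2,\\[4pt] 1,&t_2<t\le t_3,\\ 0,&\text{otherwise},\end{cases}\tag{2}$$
where $t_1<0$ is the unique number with $\int_{\mathbb R}t\,\eta_0(t)e^{-t}dt=0$.

**Theorem 3 (Fairest Score for DCG).** For every $q\in(0,1/2]$, some point of the curve satisfies $\int_{\mathbb R}\eta_0(t)e^{-1-t}dt=q$. At any such point, $t_1>-1$ and $\eta_0$ attains the minimum in (1).

The score thus has density $\eta_0\rho/q$ in group $b$ and $(1-\eta_0)\rho/p$ in group $a$. Group $a$ receives both the top and the bottom of the list. A vanishing correction, which makes the mean disparity exactly zero at each $m$, attains the rate in Theorem 1.

### 5.2 Reciprocal-Rank Weights

The weights $w_i=1/i$ have no integrable profile, and the exponent itself now depends on the group proportions.

**Theorem 4 (Fairest Score for Reciprocal Rank).** Let $w_i=1/i$, $H_m=\sum_{i\le m}1/i$ and $K=qm/(e^{qH_m}-1)$. Then
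$$V_m^*\sim\sqrt{\frac2\pi}\,\frac1{pq\,m\sqrt K}\sim\sqrt{\frac2\pi}\,\frac{e^{q\gamma/2}}{p\,q^{3/2}}\;m^{-1-p/2},\qquad V_m^{\rm post}=O(m^{-1-p}).$$
A three-valued score is asymptotically optimal. Group $b$ scores $0$, while group $a$ scores $+1$ with probability $K/(pm)$ and $-1$ otherwise.

Reserving the top of the list for one group is unavoidable.

**Theorem 5 (The $1/m$ Barrier).** Let $w_i=i^{-\beta}$ with $\beta>1/2$.

(a) If a sequence of scores has $\mathbf E\mathcal V=o(1/m)$, then for each fixed $k$, one group, determined by the score, holds all of the top $k$ positions with probability $1-o(1)$.

(b) $V_m^{\rm mon}$ and $V_m^{\rm PL}$ are $\Theta(1/m)$.

(c) If $\beta>1$, then $V_m^*=\Theta(1/m)$.

## 6 Evaluation

The theorems together give the rate for every power law $w_i=i^{-\beta}$.

| $\beta$ | Order of $V_m^*$ | $V_m^{\rm PL}/V_m^*$ |
|---|---|---|
| $0<\beta<1/2$ | $m^{-1/2-\beta}$ | tends to a constant above $1$ |
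| $1/2$ | $m^{-1}$ | tends to $\infty$ |
| $1/2<\beta<1$ | $m^{-1/2-\beta}$ | $\Theta(m^{\beta-1/2})$ |
| $1$ | $m^{-1-p/2}$ | $\Theta(m^{p/2})$ |
| $\beta>1$ | $m^{-1}$ | $\Theta(1)$ |

For DCG with $q=1/2$, evaluating (2) gives $(t_1,t_2,t_3,B)\approx(-0.861,0.875,1.497,0.824)$. Group $a$ takes the top 8% of the list, and group $b$ the next 7%. The following 72% is mixed, and the last 13% returns to $a$. The limit of $V_m^*/V_m^{\rm PL}$ is about $0.91$. For $q=1/5$, the parameters are about $(-0.405,0.521,0.521,0.771)$ and the limit is about $0.57$. These rounded values play no role in the proofs.

## 7 Conclusion and Limitations

We identified the fairest scores on the instance that separates scoring from post-processing. **Part of the unfairness of Plackett-Luce is due to its noise rather than to scoring**, and for reciprocal rank almost all of it is. There is also a warning about the metric: **minimizing per-query disparity can force a scorer to exclude one group from the top of the list.**

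Our results concern two groups with equal relevances. They are asymptotic in $m$, and the DCG weights approach their profile slowly, so the constants should not be read as predictions for short lists. We do not treat unequal relevances or exact optima at a fixed $m$.

## References

[1] S. Singh, I. A. Kash, M. I. Ohannessian. Scoring is not enough: Addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.

[2] F. Diaz, B. Mitra, M. D. Ekstrand, A. J. Biega, B. Carterette. Evaluating stochastic rankings with expected exposure. CIKM, 2020.

[3] A. Vardasbi, F. Sarvi, M. de Rijke. Probabilistic permutation graph search: Black-box optimization for fairness in ranking. SIGIR, 2022.

[4] S. Gorantla, E. Bhansali, A. Deshpande, A. Louis. Optimizing group-fair Plackett-Luce ranking models for relevance and ex-post fairness. arXiv:2308.13242, 2023.

[5] H. Chernoff, I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. Ann. Math. Statist. 29, 1958.

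[6] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist. 39, 1968.

[7] Z. W. Birnbaum, O. M. Klose. Bounds for the variance of the Mann-Whitney statistic. Ann. Math. Statist. 28, 1957.

[8] N. Z. Shor. Quadratic optimization problems. Soviet J. Comput. Systems Sci. 25, 1987.

[9] L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab. 38, 2010.

[10] G. Peccati, J. L. Solé, M. S. Taqqu, F. Utzet. Stein's method and normal approximation of Poisson functionals. Ann. Probab. 38, 2010.

[11] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

## A Proofs

Let $R_j$ be the position of document $j$, and put $S=\sum_jZ_jc_{R_j}$. When both groups are present, $\mathcal V=m|S|/(n_an_b)$. By Hoeffding's inequality, $|n_b/m-q|\le m^{-1/4}$ outside an event of probability at most $2e^{-2\sqrt m}$. Hence, uniformly over ranking rules,
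$$\mathbf E\mathcal V=(1+o(1))\frac{\mathbf E|S|}{pq\,m}+O\big((w_1-w_m)e^{-2\sqrt m}\big).\tag{3}$$
The last term is negligible throughout, so we study $\mathbf E|S|$.

We use the following consequence of the Wasserstein Berry-Esseen bounds [9, 10]. Let $X$ be a sum of independent centered variables bounded by $D$, or a centered Poisson integral of a function bounded by $D$. Then, for an absolute constant $C$,
$$\inf_{t\in\mathbb R}\mathbf E|X+t|\ge\sqrt{\tfrac2\pi\operatorname{Var}X}-CD,\qquad \mathbf E|X|\le\sqrt{\tfrac2\pi\operatorname{Var}X}+CD.\tag{4}$$

### A.1 Proof of Theorem 1

Rescale so that $s_m=1$, and let $u_0$ be the zero of $J$. We start with two observations.

First, *the lottery is the only admissible monotone mix*. Indeed, for such a mix, $J(u)(\eta(u)-\eta(u_0))$ has constant sign and integral zero.

Second, $\mathbf ES=m\int\eta(u)\,\mathbf Ec_{1+{\rm Bin}(m-1,u)}\,du$ is linear in $\eta$, and
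$$\mathbf ES/m=\int J\eta+o(1)\quad\text{uniformly in }\eta.\tag{5}$$
To see (5), take any continuous $J_0$ on $[0,1]$. Replacing $c_i$ by $J_0(i/m)$ changes $S/m$ by at most $\|J-J_0\|_1+o(1)$. Now use $\mathbf E(R_j/m-U_j)^2=O(1/m)$, and let $J_0\to J$ in $L^1$.

**Lemma 1 (Linearization).** Fix $\delta>0$. Uniformly over functions $0\le\eta\le1$, of any integral, that are identically $0$ or identically $1$ on $(0,\delta]$,
$$\mathbf E\Big|S-\mathbf ES-\sum_j\big(\psi_\eta(U_j,Z_j)-\mathbf E\psi_\eta\big)\Big|=o(\sqrt m).$$

*Proof.* Exchanging the groups negates both $S$ and $\psi_\eta-\mathbf E\psi_\eta$, so assume $\eta=0$ on $(0,\delta]$. Let $\tilde J\in C^2[0,1]$ agree with $J$ on $[\delta/2,1]$. Put $e_i=c_i-J(i/m)$ for $i\ge\delta m/2$, and extend $e$ as a constant to smaller $i$. By Definition 1, both $\sum|e_{i+1}-e_i|$ and $\max|e_i|$ tend to $0$. Outside an exponentially unlikely event,
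$$S=\sum_jZ_j\tilde J(R_j/m)+\sum_jZ_je_{R_j},$$
and both sides are always $O(m)$.

Resampling one document changes the last sum by at most $2\max|e_i|+\sum|e_{i+1}-e_i|$. By the Efron-Stein inequality, its variance is $o(m)$.

By Taylor's theorem, the first sum equals
$$\sum_jZ_jJ(U_j)+\frac1m\sum_{j\ne l}Z_jJ'(U_j)\big(\mathbf 1\{U_l<U_j\}-U_j\big)$$
up to $O(1)$ in $L^1$. The summand of the double sum is bounded. Its conditional mean is $0$ given document $j$, and $\mathbf Ey_\eta(U)-y_\eta(U_l)$ given document $l$. After this mean is subtracted, terms with different index sets $\{j,l\}$ are orthogonal. They therefore contribute $O(1)$ in $L^2$ after division by $m$.

Thus $S-\sum_j\psi_\eta(U_j,Z_j)$ is within $o(\sqrt m)$ in $L^1$ of a constant, and hence of its mean. ∎

Define
$$\sigma_\delta^2(\eta)=(1-\delta)\operatorname{Var}(\psi_\eta\mid U>\delta)=\min_t\mathbf E[(\psi_\eta-t)^2;\,U>\delta].$$
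Since $\psi_\eta$ is integrable, this increases to $\sigma^2(\eta)$ as $\delta\downarrow0$. If $\eta_m\to\eta$ weak-\* in $L^\infty$, then $y_{\eta_m}\to y_\eta$ uniformly on $[\delta,1]$. The moments $\int_\delta^1(\eta J-y_\eta)$ and $\int_\delta^1(\eta J^2-2\eta Jy_\eta+y_\eta^2)$ are therefore weak-\* continuous. So $\sigma_\delta$ is weak-\* continuous, and $\sigma$ is lower semicontinuous.

**Lemma 2 (Lower Bound).** If, along a subsequence, $\eta_m\to\eta$ weak-\* and $\mathbf E|S|=O(\sqrt m)$, then $\eta$ is admissible and $\liminf\mathbf E|S|/\sqrt m\ge\sqrt{2/\pi}\,\sigma(\eta)$.

*Proof.* Admissibility follows from (5). Apply Lemma 1 to $\eta_m\mathbf 1_{(\delta,1]}$, which linearizes the contribution to $S$ of the documents with $U_j>\delta$.

Now condition on the identities and values of the documents with $U_j\le\delta$. This determines their own contribution to $S$. The remaining $N$ documents are i.i.d., and $\mathbf E\sqrt N\sim\sqrt{(1-\delta)m}$. By (4),
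$$\mathbf E|S|\ge\sqrt{2m/\pi}\;\sigma_\delta(\eta_m)-o(\sqrt m).$$
Let $m\to\infty$ and then $\delta\to0$. ∎

By weak-\* compactness, this proves the lower bound on $V_m^*$.

**The minimum is finite and positive.** Choose $v\in(0,p)$ with $\int_v^{v+q}J=0$. The mix $\mathbf 1_{[v,v+q]}$ is admissible and has bounded $\psi_\eta(U,Z)$, so $\sigma_*<\infty$. Compactness and lower semicontinuity give a minimizer $\eta$.

Suppose that $\psi_\eta(U,Z)=t$ almost surely. Since $\psi_\eta(u,1)-\psi_\eta(u,0)=J(u)$, the mix is $\{0,1\}$-valued almost everywhere. The closed sets $\{\psi_\eta(\cdot,0)=t\}$ and $\{\psi_\eta(\cdot,1)=t\}$ cover $(0,1]$ and can meet only at $u_0$. By connectedness, $\eta$ is constant on each side of $u_0$. It is then monotone and is not the lottery, a contradiction.

**Upper bound.** We modify the minimizer so that Lemma 1 applies and $\mathbf ES=0$.

There is an interval $I=[\delta_0,1]$ on which $\eta$ is not a monotone $\{0,1\}$-valued function, since otherwise it would be one on $(0,1]$. Then $(\int_I\eta,\int_IJ\eta)$ is interior to the convex set $\{(\int_I\zeta,\int_IJ\zeta):0\le\zeta\le1\}$. Indeed, a boundary point maximizes some $\int_I\zeta\,(\lambda+\mu J)$ with $(\lambda,\mu)\neq0$, which forces $\zeta=\mathbf 1\{\lambda+\mu J>0\}$. Taking convex combinations, we can thus move these two integrals by any vector of size $O(\varepsilon)$, for small $\varepsilon$, while changing $\eta$ only on $I$ and by $O(\varepsilon)$ uniformly.

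Since $\min_z\psi_\eta(u,z)^2$ is integrable, there are $\delta_n\downarrow0$ and $z_n\in\{0,1\}$ with $\delta_n\psi_\eta(\delta_n,z_n)^2\to0$. Replace $\eta$ by $z_n$ on $(0,\delta_n]$. This makes $\psi$ equal to the constant $\psi_\eta(\delta_n,z_n)$ there and leaves it unchanged elsewhere. So $\sigma^2$, $\int\eta$ and $\int J\eta$ all change by $o(1)$.

Fix a small $\varepsilon$ and then a large $n$. Adjusting on $I$ gives two mixes $\eta^\pm$ with $\int\eta^\pm=q$ and $\int J\eta^\pm=\pm\varepsilon$. These adjustments change $y$ by $O(\varepsilon)$ uniformly, so all convex combinations of $\eta^\pm$ have variance at most $\sigma_*^2+O(\varepsilon)$. By (5), for large $m$ one such combination has $\mathbf ES=0$. Lemma 1 and (4) give
$$\mathbf E|S|\le\sqrt{2m/\pi}\,\big(\sigma_*+O(\varepsilon)\big)+o(\sqrt m).$$
Letting $\varepsilon\to0$ proves the upper bound.

**Post-processing.** Let $|n_b/m-q|\le m^{-1/4}$, and place group $b$ in positions $j+1,\dots,j+n_b$. Then $S$ is non-increasing in $j$. It is positive at $j=\lceil\delta m\rceil$ for a small fixed $\delta$, and non-positive at $j=m-n_b$. At the sign change, $|S|\le c_{\lceil\delta m\rceil}-c_m=O(1)$. Apply (3). ∎

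### A.2 Proof of Theorem 2

(a) By Helly's theorem, a weak-\* limit of monotone mixes is monotone. If it is admissible, it is the lottery, so Lemma 2 gives the bound.

Under the lottery, $S=\sum c_i(Z_{(i)}-q)$, where the labels $Z_{(i)}$ of the positions are i.i.d. Convergence in $L^2$ gives $\sum c_i^2\sim m\int J^2$ and $\max|c_i|=o(\sqrt m)$, so (4) gives equality.

(b) We may assume $\sigma_0<\infty$. Let $\varphi$ be bounded and supported in a compact interval $I\subset(0,1)$, with $\int\varphi=\int J\varphi=0$. Put $f(u)=\int_u^1\varphi|J'|$. For small $\varepsilon>0$, the mix $\eta=q+\varepsilon\varphi$ is admissible, and $\psi_\eta=(z-q)J-\varepsilon f$ up to a constant. Taking the second moment,
$$\sigma^2(\eta)\le\sigma_0^2+\varepsilon(p-q)\int\varphi J^2+\varepsilon^2\int(f^2-2\varphi Jf).$$

If $p>q$, choose $\varphi$ with $\int\varphi J^2<0$. This is possible because $1,J,J^2$ are linearly independent on $I$.

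If $p=q$, choose $I$ on which $JJ''>2J'^2$. Take a nonzero $f\in C_c^\infty(I)$ such that $\varphi=f'/J'$ meets the two linear constraints. Integration by parts turns the last integral into $\int f^2(2-JJ''/J'^2)<0$.

Finally, suppose $J$ is unbounded and $JJ''\le2J'^2$ everywhere. Then $1/J$ is convex near $0$ and tends to $0$ there. Thus $1/J(u)=O(u)$, contradicting integrability.

(c) The admissible interval $[v,v+q]$ contains $u_0$, so its mix has $|\psi_\eta(U,Z)|=O(q)$. ∎

**Example (linear weights).** Here $T=J(U)$ is uniform on $[-\frac12,\frac12]$. View $y_\eta$ as a function $y$ of $t$, shifted to have mean zero. Then $y'=\eta$, and admissibility gives $y(\pm\frac12)=\pm q/2$. Integration by parts yields $\sigma^2=pq/4+2\int(y^2-ty)\,dt$. This is minimized pointwise by clipping $t/2$ to $[-q/2,q/2]$, which is admissible and gives $q^2(3-4q)/12$.

### A.3 Proof of Theorem 3

**Step 1: A quadratic problem.** Let $T$ have density $\rho$. Then $\mathbf ET=0$ and $\mathbf ET^2=1$. Integration by parts gives $\mathbf Ef'(T)=\mathbf Ef(T)-f(-1)$ for the functions used below.

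Put $\Delta=p-q$. To a mix, associate the $1$-Lipschitz function
$$g(t)=-\Delta+\int_{-1}^t(1-2\eta).$$
For admissible mixes, the identity applied to $g$ and $tg$ gives
$$g(-1)=-\Delta,\qquad\mathbf Eg=0,\qquad\mathbf E[Tg]=\Delta.\tag{6}$$
Moreover, $2(\psi_\eta-\mathbf E\psi_\eta)=(2Z-1)T+g(T)$. Applying the identity to $tg^2$,
$$4\sigma^2(\eta)=1+\mathbf E[g^2-2Tgg']=4pq+\mathbf E[(2-T)g^2].\tag{7}$$

**Step 2: The candidate exists.** Put
$$L=t_3-t_2,\quad \lambda_i=\frac B{2-t_i}\ \ (i=1,2),\quad \kappa=2-t_2-\lambda_2,\quad k=t_2-\lambda_2,\quad x=1+t_1.$$
Substitution gives $k=L(L-\kappa)$ on both branches. On Branch I, $k=0$ and $\kappa\ge0$. On Branch II,
$$\kappa=\frac{\int_0^Lv^2e^{-v}dv}{\int_0^Lve^{-v}dv}\in[L/2,L],$$
because $ve^{-v}$ increases on $[0,1]$. It follows that $0\le k\le\kappa$ and $\kappa+k\le L$. Hence, on this branch,
$$t_2=1-\tfrac{\kappa-k}2\in[\tfrac12,1],\qquad B\ge\lambda_2=1-\tfrac{\kappa+k}2\ge1-\tfrac L2 .$$
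Also, $t_3=(2\int_0^1ve^{-Lv}dv)^{-1}$ increases with $L$ from $1$ to less than $1.9$.

On both branches, $B>0$ and $\kappa\ge0$ imply that $\eta_0$ increases on $[t_1,t_2]$ with values in $[\frac12,1]$. In particular, $t_1$ is well defined and continuous along the curve.

Extend $\rho$ to $\mathbb R$ by its formula, and let $M=\int\eta_0\rho=\int(1-t)\eta_0\rho$. We have $(t\rho)'=(1-t)\rho$ and $(\rho/(2-t))'=(t-1)\rho/(2-t)^2$. The boundary terms at $t_2$ and $t_3$ cancel, because $t_2+\lambda_2=2t_3e^{-L}$. This leaves
$$M=\tfrac12e^{-x}(1-x+\lambda_1).\tag{8}$$
Thus $M\le\frac12$ forces $x>0$, that is, $t_1>-1$.

Let $G(t)=(1+t)e^{-t}$. Since $t\eta_0(t)\ge t\eta_0(0)$ on $[t_1,t_2]$, the equation defining $t_1$ gives
$$xe^{1-x}=G(t_1)\le G(t_2)-\frac{G(t_2)-G(t_3)}{\eta_0(0)}\le G(t_3).\tag{9}$$

At $L=1$ we have $0.55<B<0.56$, $\eta_0(0)<0.57$, $0.775<G(t_2)<0.776$ and $G(t_3)<0.436$. Then (9) gives $x<0.08$. Either $x\le0$, or $x>0$ and $\lambda_1>0.18$; in both cases (8) gives $M>\frac12$. At the other end of the curve, $t_1,t_3\to0$ and $M\to0$. By continuity, $M=q$ at some point. Fix any such point. There $\eta_0$ is admissible, and we let $g_0$ be its function from Step 1.

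**Step 3: A multiplier.** On $[t_1,t_2]$ we have $g_0=A-B/(2-t)$, with $A=x-\Delta+\lambda_1$. Define
$$r(t)=(2-t)(g_0(t)-A)+B,\qquad\Gamma(t)=-e^t\int_t^\infty r(v)e^{-v}dv,$$
so that $(\Gamma\rho)'=r\rho$. There are four regions.

- For $s=t-t_3\ge0$, we have $r=-s^2+(2-k)s+k$, and so $\Gamma=s^2+ks$.
- For $v=t-t_2\in[0,L]$, we have $r=v^2-\kappa v$ and $\int_0^Lre^{-v}dv=0$. So $\Gamma\le0$, and it vanishes at both ends.
- On $[t_1,t_2]$, we have $r=\Gamma=0$.
- On $[-1,t_1]$, we have $r=(t-t_1)(2-t+\lambda_1)\le0$, and so $\Gamma\ge0$.

Thus $g_0'=\operatorname{sign}\Gamma$ wherever $\Gamma\ne0$. For Lipschitz functions, define the symmetric form
$$\mathcal B(f,d)=\mathbf E\big[\,|\Gamma|f'd'+(2-T)fd\,\big].$$
Integration by parts gives
$$\mathcal B(g_0,d)=\mathbf E\big[(A(2-T)-B)\,d\big]-\Gamma(-1)d(-1).\tag{10}$$

Let $g$ come from any admissible mix, and put $d=g-g_0$. By (6), $d(-1)=\mathbf Ed=\mathbf E[Td]=0$, and so $\mathcal B(g_0,d)=0$. Since $|g'|\le1$,
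$$\mathbf E[(2-T)g^2]\ge\mathcal B(g,g)-\mathbf E|\Gamma|=\mathbf E[(2-T)g_0^2]+\mathcal B(d,d).$$
By (7), it remains to prove $\mathcal B(d,d)\ge0$.

**Step 4: At most one negative direction.** The Laguerre Poincaré inequality [11] says that $\operatorname{Var}f\le\mathbf E[sf'(s)^2]$ under the density $se^{-s}$ on $(0,\infty)$. Equivalently,
$$\int_0^\infty(s^2f'^2-sf^2)e^{-s}ds\ge-\Big(\int_0^\infty sfe^{-s}ds\Big)^2 .$$
We have $|\Gamma(t)|\ge(t-t_3)_+^2$ and $2-t\ge(2-t_3)-(t-t_3)_+$. With $P=\rho(t_3)$ and $\Lambda(f)=\mathbf E[(T-t_3)_+f]$, every Lipschitz $f$ therefore satisfies
$$\mathcal B(f,f)\ge(2-t_3)\mathbf Ef^2-\Lambda(f)^2/P.\tag{11}$$

*Branch I.* The function $d$ is orthogonal to the orthonormal pair $1,T$. Projecting $(T-t_3)_+$ off this pair and applying Cauchy-Schwarz,
$$\Lambda(d)^2\le\big(2P-P^2-(2+t_3)^2P^2\big)\mathbf Ed^2.$$
Hence $\mathcal B(d,d)\ge\big[P(1+(2+t_3)^2)-t_3\big]\mathbf Ed^2$. The bracket decreases in $t_3$ and equals $10/e^2-1>0$ at $t_3=1$.

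*Branch II.* We first show that $\mathcal B(g_0,g_0)\le0$. Direct integration gives
$$\Gamma(-1)=2x-1+(1-x)e^{-x}+\lambda_1(x-1+e^{-x}).$$
By (6), (8) and (10),
$$\mathcal B(g_0,g_0)=\Delta\,(\Gamma(-1)-A)=\Delta\Big(x-B\,\frac{2-x}{3-x}\Big).$$
If $L\le\frac12$, then $B\ge\frac34$, and (9) with $G(t_3)\le2/e$ gives $x<0.41$. If $L\ge\frac12$, then $B\ge\frac12$ and $t_3>1.385$, so $G(t_3)<0.6$ and $x<0.3$. In both cases the last factor is negative.

Since $g_0\not\equiv0$ and $t_3<2$, (11) now forces $\Lambda(g_0)\ne0$. Choose $\mu$ with $\Lambda(d-\mu g_0)=0$. By (11) and $\mathcal B(g_0,d)=0$,
$$0\le\mathcal B(d-\mu g_0,d-\mu g_0)=\mathcal B(d,d)+\mu^2\mathcal B(g_0,g_0)\le\mathcal B(d,d).\qquad∎$$

### A.4 Proof of Theorem 5

We prove this theorem next, since its lemma is needed for Theorem 4. From here on, $g$ denotes a group, and $p_g$ its probability. Let $\mu_g(k)$ be the expected number of its documents with $U\le k/m$.

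**Lemma 3 (Top of the List).** Let $w_i=i^{-\beta}$ and $\mathbf E|S|\to0$. Choose $g=g_m$ with $\mu_g(1)\le\frac12$. Then $\mu_g(k)\to0$ for every fixed $k\ge1$.

*Proof.* With probability $k(1-k/m)^{m-1}$, exactly one document has $U\le k/m$. Condition on this event and on all other documents. Then $S$ is a constant plus $c_1Z$, where $Z$ is Bernoulli with mean $\mu_b(k)/k$. Therefore
$$\mathbf E|S|\ge c_1(1-k/m)^{m-1}\min\{\mu_a(k),\mu_b(k)\}.$$
Here $c_1\to1$, and the group other than $g$ has $\mu(k)\ge\frac12$. ∎

(a) The probability that $g$ holds one of the top $k$ positions is at most $\mu_g(k')+\mathsf{Prob}({\rm Bin}(m,k'/m)<k)$. Let $m\to\infty$ and then $k'\to\infty$.

(b) The lottery has $\mathbf ES^2=pq\sum c_i^2=O(1)$, which gives the upper bounds in (b) and (c). For a monotone score, the probability $\pi_i$ that $b$ holds position $i$ is monotone in $i$ and has average $q$. Hence
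$$|\mathbf ES|=\frac1m\sum_{i<l}(w_i-w_l)|\pi_i-\pi_l|\ge(w_1-w_2)|\pi_1-q|.$$
If $\mathbf E|S|\to0$ along a subsequence, then $\pi_1\to q$, contradicting (a).

(c) Suppose $\mathbf E|S|\to0$ along a subsequence. By (a) and summability of the weights, the expected weight held by $g$ tends to $0$. But it differs from $p_g\sum w_i\ge q$ by $|\mathbf ES|$, a contradiction. ∎

### A.5 Proof of Theorem 4

Note that $K\sim qe^{-q\gamma}m^p$, and that $\ln m/\sqrt m=o(K^{-1/2})$.

Fix either group $g$, and let $F$ be the total weight it holds. Then $|S|=|F-n_gH_m/m|$. Inserting a document at position $R$ changes $F$ by at most $1/R$, and a fresh document has a uniform position. So replacing $n_g$ by $p_gm$, and the list length by a Poisson variable of mean $m$, costs $O(\ln m/\sqrt m)$ in $L^1$. In this Poisson model,
$$\varepsilon_m:=\mathbf E|F-p_gH_m|=\mathbf E|S|+o(K^{-1/2}).\tag{12}$$

The points $x=mU$ form a unit-rate Poisson process on $[0,m]$, with counting function $N$. Let $\xi_x$ indicate membership in $g$, which has probability $\zeta(x)$, where $\int\zeta=p_gm$. Then $F=\sum_x\xi_x/N(x)$. By Mecke's formula,
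$$\mathbf EF=\int_0^m\zeta(x)\frac{1-e^{-x}}x\,dx.\tag{13}$$
Put $Y(k)=\int_k^m\zeta(x)x^{-2}dx$ and $\theta(k)=kY(k)\in[0,1]$.

**Lemma 4 (Fluctuation Below Position $k$).** For $1\le k\le m$,
$$F=\sum_{x\le k}\frac{\xi_x}{N(x)}+\int_k^m\frac\zeta x\,dx-Y(k)(N(k)-k)+X_k+E_k,$$
where $\mathbf E|E_k|\le 3/k$ and $X_k$ is the centered sum of $\xi_x/x-Y(x)$ over the points $x>k$. Moreover, $\operatorname{Var}X_k=Y(k)(1-\theta(k))$, and for an absolute constant $C$,
$$\varepsilon_m\ge\sqrt{\tfrac2\pi Y(k)(1-\theta(k))}-C/k.\tag{14}$$

*Proof.* For the points $x>k$, use
$$\frac1N=\frac1x-\frac{N-x}{x^2}+\frac{(N-x)^2}{x^2N}.$$
Seen from a point at $x$, the count $N$ is $1+{\rm Poisson}(x)$, so $\mathbf E[(N-x)^2/N]=1-xe^{-x}\le1$. The last terms thus contribute at most $1/k$ in $L^1$.

Write $N(x)-x=1+D(x)$, where $D(x)=N(x-)-x$ is predictable. The $1$ contributes at most $1/k$. The difference between $\sum_{x>k}\xi_xD(x)/x^2$ and $\int_k^m\zeta D/x^2\,dx$ is a martingale integral, with second moment at most $\int_k^\infty x^{-3}dx\le k^{-2}$. By Fubini,
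$$\int_k^m\frac{\zeta D}{x^2}\,dx=Y(k)(N(k)-k)+\sum_{x>k}Y(x)-\int_k^mY .$$
This gives the expansion.

Since $Y'=-\zeta/x^2$, the variance integrates exactly:
$$\operatorname{Var}X_k=\int_k^m\Big(\frac\zeta{x^2}-\frac{2\zeta Y}x+Y^2\Big)dx=\big[xY^2-Y\big]_k^m=Y(k)(1-\theta(k)).$$
Finally, $X_k$ is independent of the points in $[0,k]$, and its integrand is bounded by $1/k$. So (4) gives (14). ∎

Let $k_g=p_gm/(e^{p_gH_m}-1)$ and $\ell_g=k_g+p_gm$. Then $\ln(\ell_g/k_g)=p_gH_m$. Also, $k_b=K$ and $k_a\le(1+o(1))K$.

**Upper bound.** For $g=b$, the three-valued score has $\zeta=\mathbf 1_{[K,\ell_b]}$. Apply Lemma 4 at $k=K$. The first sum vanishes, and the integral equals $qH_m$. Also, $Y(K)\sim1/K$ and $\operatorname{Var}X_K\le1/\ell_b$. Hence
$$\varepsilon_m\sim\mathbf E|N(K)-K|/K\sim\sqrt{2/(\pi K)}.$$

**Lower bound.** It suffices to consider subsequences of scores with $\mathbf E|S|=O(K^{-1/2})$. Pass to a further subsequence on which the group $g$ of Lemma 3 is fixed. Then $\int_0^k\zeta\to0$ for every fixed $k$. It follows that $\theta(k)\to0$ for every fixed $k$.

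We first show that $g$ collects almost no weight before $k_1=K^{2/3}$. By (14),
$$\theta(k)(1-\theta(k))\le C'(k/K+1/k)\qquad(1\le k\le m).$$
Fix a large $k_0$. For large $m$, the right side is below $1/4$ on $[k_0,k_1]$. Since $\theta$ is continuous and $\theta(k_0)\to0$, it stays below $1/2$ on this interval. Thus $\theta(k)\le2C'(k/K+1/k)$ there. In particular, $\theta(k_1)\to0$, and
$$\int_{k_0}^{k_1}\frac\zeta x\,dx=\theta(k_0)-\theta(k_1)+\int_{k_0}^{k_1}\frac\theta x\,dx\le\frac{2C'}{k_0}+o(1).$$
We have $\mathbf EF=p_gH_m+o(1)$. Since $k_0$ is arbitrary, (13) shows that $f=\zeta\mathbf 1_{(k_1,m]}$ satisfies
$$\int\frac fx\,dx\ge\ln\frac{\ell_g}{k_g}-o(1),\qquad\int f\le\ell_g-k_g .$$

For all $x>0$,
$$\big(f-\mathbf 1_{[k_g,\ell_g]}\big)\Big(\frac1x-\frac1{k_g}\Big)\Big(\frac1x-\frac1{\ell_g}\Big)\ge0.$$
Integrating this and using the two preceding inequalities,
$$Y(k_1)\ge\frac1{k_g}-\frac1{\ell_g}-o\Big(\frac1{k_g}\Big)\ge\frac{1-o(1)}K .$$
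Now (14) at $k_1$ gives $\varepsilon_m\ge(1-o(1))\sqrt{2/(\pi K)}$. With (12) and (3), this proves the formula for $V_m^*$.

**Post-processing.** Let $|n_b/m-q|\le m^{-1/4}$, and place group $b$ in positions $j+1,\dots,j+n_b$. Then $S=H_{j+n_b}-H_j-n_bH_m/m$. This equals $\ln2+o(1)$ at $j=\lfloor K/2\rfloor$. It then decreases in steps of at most $2/K$, and is non-positive at $j=m-n_b$. Some placement therefore has $|S|\le2/K$, and (3) gives $V_m^{\rm post}=O(m^{-1-p})$. ∎
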